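# Trajectories and Speedup of Distributed Convolutional Coordinate Descent on Long Random Signals

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Greedy coordinate descent (CD) is a standard method for convolutional sparse coding ([4]). The DICOD algorithm distributes it by giving each of $M$ cores a segment of $n$ time positions, in which the core selects its own best update ([1, 2, 3]). Its speedup is estimated in [1, 2] by treating these updates as being as useful as those of CD, except when two neighbors modify their common border at the same time. For patterns of length $S$ and $\alpha=S/n$, such an interference is assigned the probability $\alpha^2$. For fixed $M$, this leads to a speedup of $M^2(1-\mathcal O(\alpha^2))$. These estimates count updates per unit of time and assume that their positions are independent and uniform. They leave a basic question open: *does DICOD perform the same updates as CD, and if so, what limits its speedup?*

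In the worst case it does not, since one interference can change the code on a whole segment (Section 4). We show that the answer is different for random one-dimensional signals, namely finite moving averages of independent sub-Gaussian variables that can be arbitrarily small. We assume that messages arrive within one round and that no pattern is a multiple of a nontrivial shift of a pattern.

- With high probability, and for segments longer than a constant times $\log M$, DICOD and CD perform exactly the same updates in each segment, except within $\mathcal O(\log M)$ samples of the borders. This holds for the entire run, with constants independent of the tolerance.
- For stationary signals of length $T$, a fixed tolerance and cores of equal speed, we determine the speedup to second order. As $M$ and $n/\log M$ grow, the relative loss is of order $\sqrt{\alpha\log M}$, and it is caused by load imbalance. For growing segments, the speedup is asymptotic to $M^2$ if and only if $M=o(T/\log T)$.
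- In the same setting, with Gaussian noise and a mild condition on the dictionary, interferences have frequency of order $\alpha$ rather than $\alpha^2$.

Earlier locality results concern minimizers and require incoherence or uniform regularity ([5, 6]). Ours concern the iterates and require neither. The closest results on greedy trajectories deal with independent sets ([7, 8]). There, priorities are fixed in advance, whereas a coordinate update can raise the priority of its neighbors and start an avalanche. We control avalanches with energy inequalities on nested windows, in the manner of proofs of Saint-Venant's principle ([9, 10]), and then use regeneration times, as for random walks in random environments ([11]). The form of our imbalance term is classical for independent tasks ([12]). The difficulty here is to show that the run splits into such tasks.

## 2 Greedy and Distributed Coordinate Descent

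### 2.1 Convolutional sparse coding and coordinate updates

The signal $x$ takes values in $\mathbb R^P$ and vanishes outside $[0,T)$. All time intervals are intervals of integers. The dictionary has $K$ nonzero patterns $\boldsymbol D_k$ of length $S$, scaled so that $\|\boldsymbol D_k\|\le1$. For $i=(k,t)$, the *atom* $d_i$ is $\boldsymbol D_k$ shifted to *position* $t\in[0,L)$, where $L=T-S+1$. Its *span* is $[t,t+S)$. For $\lambda>0$, the cost is
$$E(z)=\tfrac12\|r\|^2+\lambda\|z\|_1,\qquad r=x-\sum_i z_id_i .$$
We write $\|\cdot\|_I$ for the Euclidean norm on an interval $I$, and $E_I(z)=\frac12\|r\|_I^2+\lambda\sum_k\sum_{t\in I}|z_k[t]|$ for the local cost.

Let $g_i=\langle d_i,r\rangle$ and let $\mathrm{Sh}$ denote soft thresholding. Minimizing $E$ over $z_i$ changes this coefficient by the *pending update*
$$\Delta_i=\mathrm{Sh}(g_i+\|d_i\|^2z_i,\lambda)/\|d_i\|^2-z_i,$$
which satisfies
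$$g_i-\|d_i\|^2\Delta_i\in\lambda\,\partial|\cdot|(z_i+\Delta_i).\tag{1}$$
Given a tolerance $\epsilon\ge0$, an atom is *active* if $\Delta_i\neq0$ and $|\Delta_i|\ge\epsilon$.

### 2.2 Runs of DICOD

Let $L=Mn$ with $n\ge2S$. Core $m$ owns the positions in $[(m-1)n,mn)$, and the points $mn$ with $0<m<M$ are the *borders*. A *run* starts from $z=0$ and proceeds in rounds:

1. A set of cores is scheduled.
2. Each scheduled core that owns an active atom applies its pending update of largest magnitude. Ties go to the smallest $t$, then the smallest $k$.
3. All messages are delivered.

Thus updates below the tolerance are not applied, and an idle core can be woken up by a neighbor. The schedule is arbitrary, provided that every core is scheduled infinitely often. CD is the case $M=1$, and SeqDICOD [1] schedules one core at a time. In the *lockstep* run, all cores are scheduled in every round. An *interference* is a pair of updates of non-orthogonal atoms in the same round.

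We always make the first assumption of [1].

**H 1.** *Atoms at different positions satisfy $|\langle d_i,d_j\rangle|\le\bar C\|d_i\|\|d_j\|$ for some $\bar C\in[0,1)$.*

We set $\delta=(1-\bar C)\min_k\|\boldsymbol D_k\|^2\in(0,1]$.

## 3 Properties of the Trajectories

The proofs are given in the appendix. The letters $c,C$ denote positive constants that do not depend on $T$ or $M$.

### 3.1 Confinement of the updates

Our first result is deterministic.

**Theorem 1.** *Assume **H** 1, let $\epsilon>0$ and $\gamma=\delta\epsilon/72$. For an interval $I$, let $I_j$ be $I$ enlarged by $2Sj$ samples on each side, and*
$$b=\gamma+\max_{j\ge1}\big(\|x\|_{I_j}-\gamma j\big)_+ .$$
*Any run, on any subset of the atoms, makes at most $2b^2/(\delta\epsilon^2)$ updates at positions in $I$. If $\|x\|_{I_j}\le\gamma j$ for all $j\geq1$, it makes none.*

If $|x[t]|\le B$ and $I$ is the zone of length $2S$ around a border, then $b\le\gamma+2B^2S/\gamma$. The number of messages crossing each border is therefore bounded independently of $T$ and $M$.

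### 3.2 Comparison with CD

We now consider random signals.

**H 2.** *For $t\in[0,T)$, $x[t]=\sum_{\tau=0}^{S-1}G[\tau]\xi_{t-\tau}$, where the $G[\tau]$ are fixed matrices and the $(\xi_t)_{t\in\mathbb Z}$ are independent random vectors. They satisfy $\sup_t\mathbb Ee^{\theta|\xi_t|^2}<\infty$ for some $\theta>0$, and $\inf_t\mathbb P(|\xi_t|\le\eta)>0$ for every $\eta>0$.*

**H** 2 covers any bounded signal with added white Gaussian noise. It also covers the stationary version of the model of [1], in which independent sparse activations are convolved with the dictionary, with or without noise.

**Theorem 2.** *Assume **H** 1 and **H** 2. There are $c,C>0$, independent of $\epsilon$, such that for every integer $\rho$ with $C\le\rho\le n/5$, the following statements hold with probability at least $1-CMe^{-c\rho}$, simultaneously for all $\epsilon\ge0$ and all schedules.*

*(a) In each segment, at the positions more than $2\rho$ away from the borders, DICOD and CD perform the same updates, with the same values and in the same order.*

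*(b) A core that runs CD on its segment extended by $2\rho$ positions on each side, without any message, performs on its segment exactly the sequence of updates that CD performs there.*

For $\epsilon=0$, this is an identity between possibly infinite sequences. By (b), an overlap of order $\log M$ suffices to parallelize CD exactly.

### 3.3 Speedup

We fix $\epsilon>0$, and the constants may now depend on it.

**H 3.** *The $\xi_t$ are identically distributed, and some atom is active at $z=0$ with positive probability.*

Let $N$ be the number of updates of CD, and $R$ the number of rounds after which the lockstep run has no active atom. As in [1], the cost of an iteration is the number of positions scanned. The speedup is then
$$\mathrm{Sp}=\frac{LN}{nR}=\frac{MN}{R}.$$

**Theorem 3.** *Assume **H** 1–**H** 3 and $\epsilon>0$. There are $\mu,\sigma\in(0,\infty)$ such that $N/L\to\mu$ in probability and the following statements hold as $n\to\infty$.*

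*(a) If $M$ is fixed and $Z_1,\dots,Z_M$ are independent standard Gaussian variables, then*
$$\sqrt n\Big(1-\frac{\mathrm{Sp}}{M^2}\Big)\longrightarrow\frac\sigma\mu\Big(\max_mZ_m-\frac1M\sum_mZ_m\Big)\quad\text{in distribution.}$$

*(b) If $M\to\infty$ and $n/\log M\to\infty$, then*
$$\mathrm{Sp}=M^2\Big(1-(1+o_{\mathbb P}(1))\,\frac\sigma\mu\sqrt{\frac{2\log M}{n}}\Big).$$

*(c) If $n\le A\log M$ for a constant $A$, there is $\theta>0$ such that $\mathbb P(\mathrm{Sp}\le(1-\theta)M^2)\to1$.*

*In particular, for $M\ge2$ and $n\to\infty$, $\mathrm{Sp}/M^2\to1$ in probability if and only if $M=o(T/\log T)$.*

The constants $\mu$ and $\sigma^2$ are the asymptotic mean and variance, per sample, of the number of updates of the *sequential* algorithm. Interferences do not enter (a) or (b), where the running time is set by the most loaded core. Statement (c) shows that $\alpha\to0$ does not suffice for a speedup asymptotic to $M^2$.

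### 3.4 Frequency of the interferences

**H 4.** *The patterns have unit norm, and $x[t]=\sum_\tau G'[\tau]\zeta_{t-\tau}+e_t$, where $\xi_t=(\zeta_t,e_t)$ and $e$ is a white Gaussian noise of positive variance, independent of $\zeta$.*

**H 5.** *There are three pairwise non-orthogonal atoms $d_1,d_2,d_3$ at increasing positions, and a finitely supported signal $f$, such that $\langle d_1,f\rangle=1$, $\langle d_i,f\rangle=-\mathrm{sign}\langle d_1,d_i\rangle$ for $i=2,3$, and $|\langle d,f\rangle|<\lambda/(\lambda+\epsilon)$ for every other shift $d$ of a pattern.*

**H** 5 holds for all $\lambda$ and $\epsilon$ when $K=1$ and the autocorrelation is nonzero at lags 1 and 2. Indeed, no nonzero summable $z$ satisfies $z*\boldsymbol D=0$. By the Hahn–Banach theorem, the correlation sequences of finitely supported signals are then dense in $c_0$, and a small correction makes the three prescribed values exact. For small $\epsilon$, it also holds for any dictionary of coherence below $1/5$ that has three such atoms, by taking $f$ to be a linear combination of them ([13]).

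**Theorem 4.** *Assume **H** 1–**H** 5 and $\epsilon>0$. For $n\ge C$, at each border of the lockstep run, an interference occurs with probability at least $c$, and the expected number of interferences is at most $C$.*

In regimes (a) and (b) of Theorem 3, the run lasts about $\mu n$ rounds. Interferences thus have frequency of order $1/n$, which is the order of $\alpha$. A frequency $\alpha^2$ would give only $\mathcal O(1/n)$ interferences per border in the whole run. Independence fails because one update can activate atoms on both sides of a border, and both cores then react in the next round.

Theorems 2–4 rely on quiet stretches of signal, which can be very rare. Their constants are accordingly large, and we do not claim that the asymptotic regime is reached for the parameters used in [1].

## 4 Worst-Case Examples

Without randomness, speedup anomalies like those of parallel branch-and-bound ([14]) occur with two cores and a well-conditioned dictionary.

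**Proposition 1.** *Let $K=P=1$, $\boldsymbol D=(\cos\frac\pi{12},-\sin\frac\pi{12})$, $\lambda=\epsilon=1$ and $M=2$. For every $n\ge4$, there are two signals bounded by $5$ for which $\mathrm{Sp}=2(n+1)$ and $\mathrm{Sp}=2/n$ respectively.*

*Proof.* Number the positions so that the second core owns $1,\dots,n$. Initial correlations $|g_t|\le3$ can be prescribed freely by backward substitution, with $|x[t]|\le3\sqrt2$. An update $\Delta$ at $t$ adds $\Delta/4$ to $g_{t\pm1}$. Take $g_t=0$ for $t<0$, $g_1=2$, and $g_t=1.8$ for $t\ge3$. An update of size in $[1,1.2]$ at a position $t\geq2$ raises the next pending update from $0.8$ into $[1,1.2]$. It starts a wave that visits each later position once.

Let $g_0=3$ and $g_2=1.7$. CD updates position 0 by $2$ and position 1 by $1.5$. Then $\Delta_2=1.075$, so the wave starts and $N=n+1$. DICOD updates the same two positions simultaneously, by $2$ and $1$. This leaves $(\Delta_0,\Delta_1,\Delta_2)=(0.25,0.5,0.95)$, so $R=1$.

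Let $g_0=-3$ and $g_2=1.8$. CD updates position 0 by $-2$, which leaves $\Delta_1=0.5$, so $N=1$. The first round of DICOD leaves $(\Delta_0,\Delta_1,\Delta_2)=(0.25,-0.5,1.05)$, so the wave starts and $R=n$. ∎

## Appendix A. Energy Estimates

Since $n\ge2S$, the span of an update meets the span of at most one other update of the same round. A round therefore splits into *moves* with disjoint spans, which can be applied one after the other. A move is either a single update or a pair of updates at different positions. Its span is an interval of length less than $2S$, its *size* is $\sum|\Delta_i|$, and its *gain* is the decrease of $E$. A move *crosses* an interval if its span meets the interval without being contained in it.

By (1),
$$\lambda|z_i+\Delta_i|-\lambda|z_i|\le(g_i-\|d_i\|^2\Delta_i)\Delta_i.\tag{2}$$
A single update thus gains at least $\frac12\|d_i\|^2\Delta_i^2$. A pair gains the sum of the two individual gains minus $\Delta_i\Delta_j\langle d_i,d_j\rangle$. By **H** 1, every move satisfies
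$$\text{gain}\ \ge\ \tfrac\delta2\sum\Delta_i^2\ \ge\ \tfrac\delta2\min|\Delta_i|\cdot\text{size}.\tag{3}$$

Lemmas 1–3 apply to any finitely supported signal and any finite set of atoms.

**Lemma 1.** *Consider a sequence of moves from a code $z^0$, and intervals $I_1,I_2,\dots$, each obtained from the previous one by adding $2S$ samples on both sides. Let $\Phi_j$ be the current value of $E_{I_j}$ plus the total gain of the past moves contained in $I_j$, and let $h_j^2$ be its supremum over time. Let $0<b_1<\dots<b_J$ satisfy $b_{j+1}\le2b_j$ and $E(z^0)\le b_J^2$. Suppose that for each $j<J$:*

- *$2E_{I_j}(z^0)\le b_j^2$;*
- *every move crossing $I_j$ gains at least $36(b_{j+1}-b_j)$ times its size.*

*Then $h_1\le b_1$.*

*Proof.* Fix $j<J$ and put $\beta=b_{j+1}-b_j$. Only the moves crossing $I_j$ change $\Phi_j$. They are contained in $I_{j+1}$, where the residual always has norm at most $\sqrt2h_{j+1}$. Such a move increases $\frac12\|r\|_{I_j}^2$ by at most $\sqrt2h_{j+1}$ times its size. By (2), the same bound holds for the penalty. So $\Phi_j$ increases by at most $h_{j+1}/(12\beta)$ times the gain of the move.

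At any time, the total gain of these moves is at most $\Phi_{j+1}-\Phi_j\le h_{j+1}^2-\Phi_j$. Hence $\Phi_j\le\frac12b_j^2+\frac{h_{j+1}}{12\beta}(h_{j+1}^2-\Phi_j)$. Taking the supremum over time,
$$h_j^2\le\tfrac12b_j^2+\frac{h_{j+1}}{12\beta}\,(h_{j+1}^2-h_j^2).$$
Suppose that $h_j>b_j$ and $h_{j+1}\le b_{j+1}$. Then $h_{j+1}<h_j+\beta<2h_j$, and the right side is less than $\frac12h_j^2+\frac{2h_j}{12\beta}\,3h_j\beta=h_j^2$, a contradiction. Thus $h_1>b_1$ would imply $h_J>b_J$. This is impossible, since $h_J^2\le E(z^0)$. ∎

**Proof of Theorem 1.** By (3), every move gains at least $36\gamma$ times its size. Apply Lemma 1 with $b_j=b+\gamma(j-1)\ge\|x\|_{I_j}$ and $J$ large. The moves contained in $I_1$ gain at most $b^2$ in total. They include all the updates at positions in $I$, and each of these accounts for a gain of at least $\delta\epsilon^2/2$. If $b=\gamma$, the resulting bound is $2\delta/72^2<1$. ∎

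Theorem 1 degenerates as $\epsilon\to0$. To remove this dependence we use greediness: a small update is selected only when all the competing updates are small. Write $I_j(u)=[u-2Sj,u+2Sj)$.

**Lemma 2.** *Let $\eta,\omega>0$ and $P_j=50KS\lambda\eta j+8\omega j^2$, with $P_1\le\lambda^2/1000$. Suppose that $\|x\|^2_{I_j(u)}\le\omega j^2$ for $j\le J$, that $E(z)\le\omega J^2$, and that $|\Delta_i|\le\eta$ for all atoms meeting $I_J(u)$. Then $E_{I_j(u)}(z)\le P_j$ for all $j\le J$.*

*Proof.* We have $\eta\le\lambda/2$. For the atoms considered, (1) gives $|g_i|\le3\lambda/2$, and $\mathrm{sign}(z_i)g_i\ge\lambda/2$ when $|z_i|>\eta$. In all cases,
$$z_ig_i\ge\tfrac\lambda2|z_i|-2\lambda\eta.\tag{4}$$
Put $F_j=E_{I_j(u)}(z)$. For $j<J$, let $I'$ be $I_j(u)$ enlarged by $S$ on each side, so that $|I'|\le6Sj$. We have
$$\sum_iz_i\langle d_i,r\mathbf 1_{I'}\rangle=\langle x-r,r\mathbf 1_{I'}\rangle\le\tfrac12\|x\|_{I'}^2-\tfrac12\|r\|_{I'}^2 .$$
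The left side differs from the sum of $z_ig_i$ over the positions in $I'$ only through the atoms crossing $I'$. These lie in $I_{j+1}(u)\setminus I_j(u)$, so the difference is at most $\sqrt2(F_{j+1}-F_j)^{3/2}/\lambda$. Together with (4), this gives
$$F_j\le4\omega j^2+24KS\lambda\eta j+\tfrac3\lambda(F_{j+1}-F_j)^{3/2}\le\tfrac12P_j+\tfrac3\lambda(F_{j+1}-F_j)^{3/2}.$$
If $F_j>P_j$, then
$$F_{j+1}-F_j>(\lambda P_j/6)^{2/3}\ge3P_j/j\ge P_{j+1}-P_j,$$
where the middle inequality follows from $P_j\le\lambda^2j^3/972$. By induction $F_J>P_J\ge E(z)$, which is impossible. ∎

**Lemma 3.** *There are $\kappa_0,\rho_0>0$, depending only on $K,S,\delta,\lambda$, with the following property. Let the signal and the atoms be supported in $[0,\infty)$, and let $\rho'\ge\rho_0$. Suppose that $\|x\|^2_{[0,\ell)}\le\kappa_0\ell^2$ for $\ell\ge S$ and that $\|x\|^2\le\kappa_0\rho'^2$. Call an atom near if it meets $[0,\rho')$. Consider moves from $z=0$ such that any move involving a near atom is a single update, at least as large as the pending update of every near atom. Then $\|r\|_{[0,2S)}\le\lambda/2$ at all times.*

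*Proof.* Define
$$\eta_0=\frac{\lambda}{10^5KS},\quad\gamma_0=\frac{\delta\eta_0}{72},\quad s=\frac{\gamma_0^2}{\lambda^2},\quad\eta_1=\frac{\delta s\eta_0}2,\quad\gamma_1=\frac{\delta\eta_1}{72},$$
$$j_0=\big\lceil\gamma_0^2/\gamma_1^2\big\rceil,\quad\omega=\frac{\gamma_1^2}{32},\quad\kappa_0=\frac{\omega}{16S^2j_0^2},\quad\rho_0=4Sj_0 .$$
Let $J=\lfloor\rho'/(4S)\rfloor\ge j_0\geq2$. For $0\le u\le2Sj_0$, all atoms meeting $I_J(u)$ are near, and $\|x\|^2_{I_j(u)}\le4\kappa_0S^2(j_0+j)^2\le\omega j^2$. Moreover, $E(z)\le32\kappa_0S^2J^2\le\omega J^2$ at all times. Lemma 2 therefore applies at these centers whenever the near atoms have pending updates at most $\eta$, for any $\eta\le\eta_0$.

*Step 1: a move crossing $I_j(0)$ with $j\le j_0$ gains at least $36\gamma_0$ times its size.* The move is a single update $\Delta_i$. If $|\Delta_i|\ge\eta_0$, the claim follows from (3). Otherwise, Lemma 2 with $\eta=\eta_0$ and $u=2Sj$ gives $|g_i|\le\lambda/\sqrt{500}$. Then (1) forces $z_i+\Delta_i=0$, and the gain is
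$$\lambda|\Delta_i|+g_i\Delta_i-\tfrac12\|d_i\|^2\Delta_i^2\ge\tfrac\lambda2|\Delta_i|\ge36\gamma_0|\Delta_i| .$$

*Step 2.* Fix a time $q$. Let $z^0$ be the code just after the last move before $q$ that involves a near atom and has size less than $\eta_1$. If there is no such move, let $z^0=0$.

Each $\Delta_i$ is a $\delta^{-1}$-Lipschitz function of $g_i$. In the first case, the near atoms therefore have pending updates at most $\eta_1+\eta_1/\delta\le s\eta_0$ at $z^0$, and Lemma 2 gives
$$E_{I_j(0)}(z^0)\le\gamma_0^2j/2000+\gamma_1^2j^2/4\qquad(j\le J).$$
This bound also holds in the second case.

Put $b_j=\gamma_0\min(j,j_0)+\gamma_1(j-j_0)_+$. Then $b_j\ge\gamma_1j$ and $b_j^2\ge\gamma_0^2j$, so $2E_{I_j(0)}(z^0)\le b_j^2$ and $E(z^0)\le b_J^2$. Between $z^0$ and time $q$, every move crossing $I_j(0)$ with $j<J$ has size at least $\eta_1$. By (3), it gains at least $36\gamma_1$ times its size. Together with Step 1, this verifies the hypotheses of Lemma 1. At time $q$ we obtain $\|r\|_{[0,2S)}\le\sqrt2\gamma_0\le\lambda/2$. ∎

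## Appendix B. Cuts and Proof of Theorem 2

Let $y_t=(\sum_\tau\|G[\tau]\|)^2|\xi_t|^2$. By the Cauchy–Schwarz inequality, $\|x\|^2_{[a,b)}\le\sum_{a-S<t<b}y_t$. For $\kappa>0$, we call $u$ a *$\kappa$-cut* if
$$\sum_{t\in[u,u+\ell)}y_t\le\kappa\ell^2\quad\text{and}\quad\sum_{t\in[u-\ell,u)}y_t\le\kappa\ell^2\qquad\text{for all }\ell\ge1 .$$
These are the *forward* and *backward* conditions. At a cut,
$$\|x\|^2_{[u-\ell,u+\ell)}\le5\kappa\ell^2\qquad(\ell\ge S).\tag{5}$$

**Lemma 4.** *Under **H** 2, for each $\kappa>0$, an interval of length $\rho$ contains no $\kappa$-cut with probability at most $Ce^{-c\rho}$.*

*Proof.* Take the interval to be $[0,\rho)$ and let $p_0=\min(\frac12,\inf_t\mathbb P(y_t\le\kappa))>0$. The law of $y_t$ is a mixture, with weights $p_0$ and $1-p_0$, of a law on $[0,\kappa]$ and the law of a variable $y'_t$ with $\mathbb Ee^{\theta y'_t}\le2\,\mathbb Ee^{\theta y_t}$ for all $\theta$. Realize this mixture with independent Bernoulli variables $\chi_t$ of parameter $p_0$. Then $y_t\le Y_t:=\kappa+y'_t$, the sequence $Y$ is independent of $\chi$, and $y_t\le\kappa$ when $\chi_t=1$.

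By Chernoff's bound, there is $A$ such that $\mathbb P(\sum_IY_t>A|I|)\le e^{-|I|}$ for every interval $I$. So with probability at least $1-e^{-\rho}$, we have $\sum_{[-\ell,\rho+\ell)}Y_t\le3A\ell$ for all $\ell\ge\rho$.

On this event, consider the points of $[0,\rho)$ from which some forward average of $Y$ exceeds $12A$. Such an average has length less than $\rho$. Scanning from left to right, we cover these points by disjoint subintervals of $[0,2\rho)$ with average above $12A$, so there are at most $\rho/4$ of them. The same holds backward. Thus at least $\rho/2$ points have all their one-sided averages at most $12A$.

Let $\ell_0=\lceil12A/\kappa\rceil$, and select at least $\rho/(4\ell_0)$ of these points at mutual distance at least $2\ell_0$. A selected point $u$ is a cut as soon as $\chi=1$ on $[u-\ell_0,u+\ell_0)$. Given $Y$, these events are independent and have probability $p_0^{2\ell_0}$. ∎

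**Proof of Theorem 2.** Take $\kappa=\kappa_0/320$ and $\rho\ge\max(2\rho_0,4S)$. By Lemma 4, with the stated probability, we can select for each border $\bar t$ a cut in $(\bar t-2\rho,\bar t-\rho]$ and a cut in $[\bar t+\rho,\bar t+2\rho)$. The selected cuts divide $[0,T)$ into *pieces* of length at least $\rho$. Consider a run of DICOD, or of CD on any subset of the atoms. We show by induction on the rounds that no atom straddling a selected cut is ever active.

As long as no such atom has been updated, each piece evolves through moves of its own atoms, applied to the restriction of $x$ to the piece. We apply Lemma 3 at each end of the piece that is a selected cut, reversing time for right ends. The first condition on $x$ follows from (5). For the other conditions there are two cases.

- If all the atoms of the piece belong to one core, every move is a single update that is greedy within the piece. Any sufficiently large $\rho'$ will do.
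- Otherwise the piece contains a border. Take $\rho'=\rho-2S\ge\rho/2$. The near atoms belong to one core and overlap no atom of the other core, so the condition on the moves holds. By (5), the squared norm of $x$ on the piece is at most $80\kappa\rho^2\le\kappa_0\rho'^2$.

Hence a straddling atom has $z_i=0$ and $|g_i|\le\lambda/\sqrt2$, so $\Delta_i=0$. This completes the induction.

Now take a union of pieces whose atoms all belong to one core. Each update made there is the largest one pending there. These updates thus form an initial part of the sequence produced by CD on this union alone. They form the whole sequence. Otherwise a fixed nonzero update would stay pending forever, and the core would make infinitely many updates at least as large, contradicting (3).

For (a), apply this to DICOD and to CD, with a piece that contains no border. For (b), apply it to CD on the whole signal and on the extended segment, with the union of the pieces meeting the segment. ∎

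## Appendix C. Blocks and Proof of Theorem 3

From now on we assume **H** 1–**H** 3, fix $\epsilon>0$, and take $\kappa=\gamma^2/(45S^2)$. By (5) and Theorem 1, the atoms with position in $[u-S,u+S)$ are never updated when $u$ is a cut. Deleting them changes no run.

A *block* is an interval $[u,v)$ between consecutive cuts. Its remaining atoms have positions in $[u+S,v-S)$. They overlap no remaining atom of another block, and they see only the variables $\xi_t$ with $t\in[u,v)$. Let $\Lambda=v-u$, and let $w$ be the number of updates of CD on these atoms. As in Appendix B, a block contained in a segment receives exactly these $w$ updates in any run.

By (3), a block receives at most $\sum_{[u,v)}y_t/(\delta\epsilon^2)$ updates in any run, even if it contains a border. Let $U(t)$ be the sum of $1+y$ over the block containing $t$. Lemma 4 and Chernoff's bound give
$$\mathbb P(U(t)>s)\le Ce^{-cs}.\tag{6}$$

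**Lemma 5.** *The blocks following the first nonnegative cut, together with the variables $\xi_t$ they contain, are i.i.d. The variables $\Lambda$ and $w$ have exponential moments, and the constants*
$$\mu=\frac{\mathbb Ew}{\mathbb E\Lambda},\qquad\sigma^2=\frac{\mathbb E(w-\mu\Lambda)^2}{\mathbb E\Lambda}$$
*are positive.*

*Proof.* Let $\mathcal B_u^+$ and $\mathcal B_u^-$ be the forward and backward conditions at $u$. By Lemma 4 and stationarity, $p=\mathbb P(\mathcal B_0^-)\mathbb P(\mathcal B_0^+)>0$. Let $\mathcal C_{u,v}$ be the event that the forward condition at $u$ and the backward condition at $v$ hold for $\ell\le v-u$. It depends only on $\xi$ on $[u,v)$. Since $\ell\mapsto\kappa\ell^2$ is superadditive,
$$\{u\text{ and }v\text{ are cuts}\}=\mathcal B_u^-\cap\mathcal C_{u,v}\cap\mathcal B_v^+.\tag{7}$$
On this event, $t\in(u,v)$ is a cut if and only if $\mathcal C_{u,t}\cap\mathcal C_{t,v}$ holds. Likewise, on $\mathcal B^+_u$, the cuts before $u$ are determined by $\xi$ on $(-\infty,u)$.

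Consequently, the event that $u_0<\dots<u_k$ are the first $k+1$ nonnegative cuts is an intersection of independent events. The first depends on $\xi$ before $u_0$, and the last is $\mathcal B^+_{u_k}$. There is one more for each $[u_{j-1},u_j)$, and up to translation it depends only on the length of this interval. The blocks are therefore i.i.d., with the law of the block starting at 0 given that 0 is a cut.

Exponential moments follow from (6) and $p>0$. **H** 3 gives $\mathbb Ew>0$. Finally, a block has $\Lambda=1$ and $w=0$ with probability $\mathbb P(y_0\le\kappa)>0$, so $\sigma>0$. ∎

Let $W_m$ be the sum of $w$ over the blocks contained in segment $m$. Let $V_m$ be the number of updates of CD on the positions $[(m-1)n+S,mn-S)$ alone. The $V_m$ depend on disjoint sets of variables $\xi_t$, so they are i.i.d. Moreover,
$$|V_m-W_m|\le C\big(U((m-1)n)+U(mn)\big).\tag{8}$$

**Lemma 6.** *As $n\to\infty$, $(V_1-\mu n)/(\sigma\sqrt n)$ converges in distribution to a standard Gaussian. If $s\to\infty$ and $s=o(\sqrt n)$, then*
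$$\log\mathbb P(V_1>\mu n+\sigma s\sqrt n)\sim-s^2/2 .$$

*Proof.* Let $X_k$ be the sum of $w-\mu\Lambda$ over the first $k$ blocks of Lemma 5. Let $\nu$ be the number of blocks contained in $[0,n)$, and $k_n=\lfloor n/\mathbb E\Lambda\rfloor$. Then $|V_1-\mu n-X_\nu|\le C(U(0)+U(n))$. For each $\eta>0$, Chernoff's bound shows that $\mathbb P(|\nu-k_n|>\eta n)$ is exponentially small in $n$.

Combine these facts with (6) and the maximal form of Bernstein's inequality for $\max_{|k-k_n|\le\eta n}|X_k-X_{k_n}|$. For fixed $\theta,\eta>0$, for $1\le s=o(\sqrt n)$ and for large $n$, we get
$$\mathbb P\big(|V_1-\mu n-X_{k_n}|>\theta s\sqrt n\big)\le Ce^{-c\theta^2s^2/\eta},$$
with $c,C$ independent of $\theta$ and $\eta$. Since these two parameters are arbitrary, it suffices to prove both claims with $X_{k_n}$ in place of $V_1-\mu n$. This is a sum of centered i.i.d. variables with an exponential moment, and its variance is asymptotic to $\sigma^2n$. The claims are then the central limit theorem and Cramér's moderate deviation theorem ([15, Chapter VIII]). ∎

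**Proof of Theorem 3.** Lemma 6 and (8), applied to a single segment of length $L$, give $N=\mu L+\mathcal O_{\mathbb P}(\sqrt L)$. Also, $R\ge\max_mW_m$ always holds.

Let $U^*=\max_{0\le m\le M}U(mn)$, which is $\mathcal O_{\mathbb P}(\log(M+1))$ by (6). Call a block *outer* if it meets $[0,L)$ without being contained in a segment. An outer block receives at most $w^*=CU^*$ updates, and each core meets at most two outer blocks. A core is never idle while one of its other blocks has an active atom. All the other blocks are therefore finished by round $\max_mW_m+2w^*$.

Suppose that the run lasts longer and that $U^*<n$. The block receiving the last update is outer. It has had an active atom in every round, because a block without active atoms never changes again. It meets at most two cores, and these meet at most three outer blocks. In each remaining round, one of these three blocks receives an update. Hence $R\le\max_mW_m+5w^*$. With (8), whenever $n/\log(M+1)\to\infty$,
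$$R=\max_mV_m+\mathcal O_{\mathbb P}(\log(M+1)).\tag{9}$$

(a) For fixed $M$, we also have $N=\sum_mV_m+\mathcal O_{\mathbb P}(1)$. The claim follows from $1-\mathrm{Sp}/M^2=(R-N/M)/R$ and Lemma 6.

(b) Lemma 6 with $s=(1\pm\theta)\sqrt{2\log M}$ and the independence of the $V_m$ give
$$\max_mV_m=\mu n+(1+o_{\mathbb P}(1))\,\sigma\sqrt{2n\log M}.$$
The error in (9) and the difference $N/M-\mu n$ are both $o_{\mathbb P}(\sqrt{n\log M})$, and the claim follows.

(c) For every small enough $\theta>0$ and all large $n$,
$$p_n:=\mathbb P(V_1>(\mu+2\theta)n)\ge e^{-4\theta^2n/\sigma^2}.$$
Otherwise, there would be counterexamples with $\theta\to0$ and $n\ge\theta^{-4}$, contradicting Lemma 6 with $s=2\theta\sqrt n/\sigma$. By (6) and (8), $\mathbb P(V_m-W_m>\theta n)\le Ce^{-c\theta n}$. Fix $\theta$ such that $4\theta^2/\sigma^2<\min(1/A,c\theta)$.

Then $Mp_n\to\infty$, so with probability tending to one, at least $Mp_n/2$ cores have $V_m>(\mu+2\theta)n$. By Markov's inequality, only $o_{\mathbb P}(Mp_n)$ cores have $V_m-W_m>\theta n$. Hence $R\ge(\mu+\theta)n$ with probability tending to one. Since $N/(Mn)\to\mu$, this proves (c).

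The last assertion follows by passing to subsequences. Indeed, for $n\to\infty$, the condition $n/\log M\to\infty$ is equivalent to $M=o(T/\log T)$. ∎

## Appendix D. Proof of Theorem 4

Translate time so that the border is at 0. The interferences at this border take place in the block containing 0, so the upper bound follows from (6). For the lower bound, we plant a trigger at the border and show that both cores are free to react to it.

*Step 1: the trigger.* Shift the atoms of **H** 5 so that $d_3$ has position 0. The atoms $d_1,d_2$ then belong to the left core. Let $d_4$ be a translate of $d_1$ far to the right. Fix $0<\iota<\epsilon\min_{i=2,3}|\langle d_1,d_i\rangle|$ and put
$$x^0=(\lambda+\epsilon)f+\iota d_1+(\lambda+2\epsilon)d_4 .$$
By **H** 1 and **H** 5, no other atom is parallel to $d_1$. The signal $x^0$ has the following properties.

- Around $d_4$, the largest pending update is that of $d_4$, of size $2\epsilon$. Applying it leaves no active atom there.
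- Elsewhere, only $d_1$ is active, with pending update $\epsilon+\iota$.
- Applying this update leaves the residual $(\lambda+\epsilon)f-\epsilon d_1$ away from $d_4$. There, exactly $d_2$ and $d_3$ are active, with sizes $\epsilon(1+|\langle d_1,d_i\rangle|)>\epsilon+\iota$.

All the inequalities involved are strict, so they persist for signals close to $x^0$. Take $\ell$ large and a small interval $I\subset(\epsilon,\infty)$ around $\epsilon+\iota$. Let $\mathcal G$ be the event that, on $[-\ell,\ell)$:

- $\zeta$ is close to 0;
- the component of $e$ orthogonal to $d_1$ is close to that of $x^0$;
- $a:=\langle d_1,x\rangle-\lambda$ lies in $I$.

With a suitable choice of these neighborhoods, $\mathcal G\subset\mathcal C_{-\ell,\ell}$, the three properties above hold on $\mathcal G$, and the updates of $d_2,d_3,d_4$ have sizes above $\sup I$. The variable $\langle d_1,e\rangle$ is Gaussian and independent of the other components. So $\mathbb P(\mathcal G)>0$, and given $\mathcal G$, the variable $a$ has a density bounded below on $I$.

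We condition on
$$\mathcal A=\mathcal B^-_{-n}\cap\mathcal C_{-n,-\ell}\cap\mathcal G\cap\mathcal C_{\ell,n}\cap\mathcal B^+_n .$$
The forward and backward conditions are decreasing events in the independent variables $y_t$. They are thus positively correlated, by Harris' inequality ([16]), and $\mathbb P(\mathcal C_{u,v})\ge p$. Hence $\mathbb P(\mathcal A)\ge p^3\mathbb P(\mathcal G)$. On $\mathcal A$, the points $\pm\ell$ and $\pm n$ are cuts.

Let $a^-_q$ and $a_q^+$ be the sizes of the $q$-th updates of CD on the *backgrounds* $[-n,-\ell)$ and $[\ell,n)$, set to 0 after termination. Given $\mathcal A$, these two sequences are i.i.d. and independent of $a$.

*Step 2: a sufficient condition.* Let $\tau(a)=\min\{q:a^-_q<a\}$. Ties have probability zero, so the left core updates $d_1$ in round $\tau=\tau(a)$ and $d_2$ in round $\tau+1$.

Suppose that $a^+_\tau<\sup I$. The right core then updates $d_4$ before making its $\tau$-th background update. After $\tau$ rounds, it has updated $d_4$ and made $\tau-1$ background updates, or all of them if there are fewer. It therefore updates $d_3$ in round $\tau+1$, which is an interference. It remains to show that
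$$\mathbb P\big(a^+_{\tau(a)}<\sup I\mid\mathcal A\big)\ge c.\tag{10}$$
By the lower bound on its density, we may take $a$ uniform on $I$.

*Step 3: $\tau(a)$ is spread out.* Let $a<a'$ be points of $I$. Suppose that some block of the left background has a first update of size in $[a,a')$. This block is untouched before the $\tau(a')$-th update, so $\tau(a')<\tau(a)$.

A block of Lemma 5 has this property with probability at least $c(a'-a)$. To see this, repeat the construction of $\mathcal G$ with $(\lambda+\epsilon+\iota)d_1$ in place of $x^0$, shrinking $I$ if necessary. By (7), with probability at least $c(a'-a)$, such a block starts in $[-\ell,\ell)$. The expected number of such blocks is $2\ell p$ times the probability in question.

By (7) again, the law of a background is its law given that both of its ends are cuts, an event of probability at least $p^2$. Except with exponentially small probability, the first $cn$ blocks after its left end fit inside it. Lemma 5 thus gives $\mathbb P(\tau(a)=\tau(a')\mid\mathcal A)\le Ce^{-cn|a-a'|}$. For independent $a,a'$ uniform on $I$, this integrates to at most $C/n$.

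*Step 4: conclusion.* All probabilities are now conditional on $\mathcal A$. Let $H_q=\mathbb P(\tau(a)=q\mid a^-)$, and put
$$p_q=\mathbb EH_q,\qquad v_q=\mathbb EH_q^2,\qquad\pi_q=\mathbb P(H_q>0).$$
Step 3 gives $\sum_qv_q\le C/n$. The background receives at most $Cn$ updates in expectation, so $\sum_{q\le Q}p_q\ge\frac12$ for some $Q\le Cn$. By the Cauchy–Schwarz inequality, $p_q^2\le\pi_qv_q$. Hölder's inequality then yields
$$\tfrac18\le\Big(\sum_{q\le Q}p_q\Big)^3\le Q\Big(\sum_qp_q\pi_q\Big)\Big(\sum_qv_q\Big)\le C\sum_qp_q\pi_q .$$
If $H_q>0$, then $a^-_q<\sup I$. Since $a^+$ is an independent copy of $a^-$, the left side of (10) is at least $\sum_qp_q\pi_q\ge c$. ∎
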